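# Smoothing by mollifiers without strict complementarity: one KKT point can split into superexponentially many minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** Jongen and Stein showed that mollifying the minimum of the constraint functions turns a nondegenerate Karush–Kuhn–Tucker (KKT) point into exactly one KKT point. We ask how many points can arise when multipliers vanish. For $n\ge30$ we construct a quadratic program with $n$ variables, $n$ linearly independent linear constraints and a single KKT point, at which all multipliers vanish, whose mollification has at least $2^{(n-30)^2/48}$ nondegenerate local minimizers for every smoothing radius. Small perturbations of the data and logarithmic smoothing produce at most $2^n$. Such an example exists for every compactly supported $C^2$ probability kernel which is positive at the origin, and for the cubic spline kernel the order $n^2$ of the exponent is optimal. In contrast, under the linear independence constraint qualification and for almost every Hessian of the objective, the standard mollifier splits a KKT point with $k$ vanishing multipliers and at least one positive multiplier into at most $2^k$ points for small radii. We determine these points and their Morse indices.

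**Keywords** Nonlinear optimization · Mollifier · Strict complementarity · Spurious minimizer · Morse index

**AMS subject classifications** 90C31 · 90C30 · 90C20 · 52B11

## 1 Introduction

We study the nonlinear program

$$P:\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\ge0,\quad i\in I=\{1,\dots,p\},$$

with $C^2$ data and feasible set $M$. Jongen and Stein [10, 11] convolve $G=\min_{i\in I}g_i$ with a mollifier of radius $\varepsilon$. The resulting function $G^\varepsilon$ defines the problem

$$P^\varepsilon:\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad G^\varepsilon(x)\ge0 .$$

By [11, Theorem 3.7], for small $\varepsilon$ a nondegenerate KKT point of $P$ gives rise to exactly one KKT point of $P^\varepsilon$, with the same Morse index.

Here we drop strict complementarity and ask: *into how many KKT points can mollification split a single one?* If $k$ multipliers vanish, there are $2^k$ candidates for the active index set, so $2^k$ is the expected bound. We confirm it for generic data under the linear independence constraint qualification, provided that some multiplier is positive.

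If all multipliers vanish, the expected bound fails. A quadratic form on a simplicial cone in $\mathbb R^n$, whose only KKT point is its strict global minimizer, can acquire $2^{cn^2}$ local minimizers, all of which converge to that point as $\varepsilon\to0$. For $p\ge n$ linear constraints we obtain $(4p/n)^{cn^2}$ minimizers. Here $n$ is large and $c>0$ is an absolute constant. Neither a perturbation of the data nor the logarithmic smoothing of Jongen and Ruiz Jhones [9] has this effect on the simplicial examples (Proposition 2.2). We prove an upper bound of the same form for a spline kernel, but no upper bound of this kind for the standard mollifier. The examples are badly conditioned, and we do not estimate their condition numbers.

That convolution can create extrema is known from Gaussian mixtures. Edelsbrunner, Fasy and Rote [5] found isotropic mixtures with superlinearly many modes. Améndola, Engström and Haase [1] obtained $\binom pn+p$ modes from $p$ general Gaussians in $\mathbb R^n$. These lower bounds are at most exponential in $p$, and we know of no earlier superexponential count for a mollified program.

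We use some classical ideas: splines arise as volumes of sections of polytopes [3], integrals over moving polytopes are piecewise polynomial (compare [4]), and first order perturbations of KKT points are governed by an auxiliary quadratic program [2]. The main new step is to let many variables share one polytope whose sections oscillate exponentially often, at a cost of four constraints per variable.

## 2 Preliminaries

### 2.1 Regularity concepts

A feasible point is a *KKT point* if $\nabla f=\sum_i\lambda_i\nabla g_i$ holds there with $\lambda_i\ge0$ and $\lambda_ig_i=0$. It is *nondegenerate* if the active gradients are linearly independent (LICQ), their multipliers are positive (*strict complementarity*), and $D^2f-\sum_i\lambda_iD^2g_i$ is nonsingular on the orthogonal complement of the active gradients. The number of negative eigenvalues of this restriction is the *Morse index*. Multipliers of equality constraints carry no sign condition.

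For vectors $a_i\in\mathbb R^n$ and $S\subset I$ we put $T_S=\{x\mid a_i^\top x=0,\ i\in S\}$.

**Definition 2.1** *Let $p\ge n$. We call $P$ a corner problem if $g_i(x)=a_i^\top x$, $f$ is a quadratic form, and*

- (C1) *any $n$ of the $a_i$ are linearly independent, and some $d$ satisfies $a_i^\top d>0$ for all $i$,*
- (C2) *$f>0$ on $M\setminus\{0\}$,*
- (C3) *$f$ is nonsingular on $T_S$ for every $S\subset I$.*

At a KKT point of a corner problem we have $2f(x)=\sum_i\lambda_ig_i(x)=0$. Thus the origin is the only KKT point, and by (C1) its multipliers vanish. For $p=n$, strict complementarity is the only part of nondegeneracy which fails.

**Proposition 2.2** *Let $P$ be a corner problem with $p=n$.*

*(a) In some fixed neighborhood of the origin, every sufficiently $C^2$-small perturbation of $P$ has at most $2^n$ KKT points.*

*(b) For each $\varepsilon>0$, the problem of minimizing $f$ subject to $\sum_i\ln g_i\ge\ln\varepsilon$ has at most $2^n$ nondegenerate KKT points.*

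*Proof* For each $S$ the map $(x,\lambda)\mapsto(\nabla f-\sum_{i\in S}\lambda_i\nabla g_i,\ g_S)$ is linear and invertible. Its $C^1$-small perturbations are injective on a fixed ball. By LICQ, perturbed KKT points near the origin have small multipliers. Hence each active set occurs at most once, which proves (a).

For (b), use the coordinates $y_i=g_i(x)$ and write $f=\frac12y^\top Ay$. A KKT point satisfies $y_i(Ay)_i=\mu$ for all $i$, and $\mu>0$ by (C2). The constraint is therefore active, so $y\mapsto y/\sqrt\mu$ maps KKT points injectively to solutions of $y_i(Ay)_i=1$, $i\in I$. At such a solution the Jacobian is $\operatorname{diag}(y)A'$, where $A'=A+\operatorname{diag}(y_i^{-2})$ is the Hessian of the Lagrangian. The vector $A'y=2(1/y_i)_i$ is normal to the constraint surface, and $y^\top A'y=2n$. So $A'$ is nonsingular at nondegenerate KKT points, and Bézout's theorem applies. □

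### 2.2 Mollifiers

By a *kernel* we mean a compactly supported $C^2$ probability density $\eta$ on $\mathbb R^n$ with $\eta(0)>0$. We put

$$G^\varepsilon(x)=\int\eta(z)\,G(x-\varepsilon z)\,dz ,\qquad \eta(E)=\int_E\eta(z)\,dz .$$

The *standard mollifier* is proportional to $\exp(-1/(1-\|z\|^2))$ on the open unit ball $B$ and vanishes elsewhere. The *cubic spline kernel* is the density of a sum of four independent points which are uniformly distributed in $[-\frac12,\frac12]^n$.

For the rest of this section let $\eta$ be the standard mollifier. Consider a point at which all constraints are active and LICQ holds. For nearby $x$ and small $\varepsilon$, define the *cells*

$$E_i=\{z\in B\mid g_i(x-\varepsilon z)=G(x-\varepsilon z)\}.$$

They are the intersections of $B$ with $C^1$-small deformations of polyhedra. With $\Delta_{ij}=(\nabla g_i-\nabla g_j)(x-\varepsilon z)$ and the surface measure $\sigma$ we have

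$$\nabla G^\varepsilon(x)=\sum_i\int_{E_i}\eta(z)\nabla g_i(x-\varepsilon z)\,dz,\tag{2.1}$$

$$D^2G^\varepsilon(x)=\sum_i\int_{E_i}\eta(z)D^2g_i(x-\varepsilon z)\,dz-\frac1\varepsilon\sum_{i<j}\int_{E_i\cap E_j}\eta\,\frac{\Delta_{ij}\Delta_{ij}^\top}{\|\Delta_{ij}\|}\,d\sigma.\tag{2.2}$$

These are the formulae of [11, Proposition 3.10]. The last term records the jumps of $\nabla G$, so each common boundary of two cells is counted once.

For linearly independent vectors $a_i$, $i\in S\ne\emptyset$, put

$$\Gamma_S(d)=\int\eta(z)\min_{i\in S}(d_i-a_i^\top z)\,dz,\qquad d\in\mathbb R^S.$$

This function is smooth and concave, and $\partial_i\Gamma_S(d)$ is the mass of the cell on which $i$ attains the minimum. The next lemma is essentially known; see [11, Sect. 3.4] for existence and [7] for the corresponding result on optimal transport.

**Lemma 2.3** *For each $\lambda\in\mathbb R^S$ with positive entries there is exactly one $d$ with $\Gamma_S(d)=0$ and $\nabla\Gamma_S(d)=\lambda/\sum_i\lambda_i$.*

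*Proof* Let $\sum_i\lambda_i=1$ and $\mathbf 1=(1,\dots,1)^\top$. Since $\Gamma_S(d+t\mathbf 1)=\Gamma_S(d)+t$, it suffices to show that $\Gamma_S(d)-\lambda^\top d$ has exactly one maximizer modulo $\mathbf 1$. A maximizer exists because this function is at most $\min_id_i-\lambda^\top d$.

Let $d,d'$ be maximizers. Then $\Gamma_S$ is affine on the segment joining them, and hence so is the concave function $\min_i(d_i-a_i^\top z)$ of $d$, for every $z\in B$. An index $j$ attaining this minimum at the midpoint thus attains it at both ends, so that

$$\min_i(d_i-a_i^\top z)-\min_i(d_i'-a_i^\top z)=d_j-d_j'.$$

The left side is continuous on $B$ and takes finitely many values, so it is constant. Every $j$ occurs, since all cells at the midpoint have positive mass. □

## 3 The splitting of a KKT point

### 3.1 Main results

**Theorem 3.1** *Let $p\ge n\ge30$ and let $\eta$ be any kernel. There is a corner problem $P$ such that, for every $\varepsilon>0$, the problem $P^\varepsilon$ has at least*

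$$\lfloor 4p/n\rfloor^{(n-30)^2/96}$$

*nondegenerate local minimizers, all of norm $O(\varepsilon)$. For $p=n$ this number is $2^{(n-30)^2/48}$.*

For $p=n\ge100$ this exceeds the bound of Proposition 2.2. By the next theorem, a lower bound valid for all kernels can improve on Theorem 3.1 for large $n$ only by a constant factor in the exponent.

**Theorem 3.2** *Let $\eta$ be the cubic spline kernel, $p\ge n$, the $g_i$ affine, and $f$ a polynomial of degree at most two. Then $P^\varepsilon$ has at most $(4p/n)^{10n^2}$ nondegenerate KKT points for every $\varepsilon>0$.*

The additional minimizers also occur, on any prescribed compact range of positive radii, for problems satisfying all assumptions of [11].

**Corollary 3.3** *Let $n\ge30$, $0<\varepsilon_0<\varepsilon_1$, and let $\eta$ be any kernel. There is a quadratic program on an $n$-simplex, with LICQ everywhere and with exactly one KKT point, which is nondegenerate, such that $P^\varepsilon$ has at least $2^{(n-30)^2/48}$ nondegenerate local minimizers for all $\varepsilon\in[\varepsilon_0,\varepsilon_1]$.*

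We turn to the case of a positive multiplier. Let the data be arbitrary $C^2$ functions, let $\eta$ be the standard mollifier, and let the origin be a KKT point with LICQ and $\nabla f(0)\ne0$. Inactive constraints do not affect $G$ near the origin, and we discard them. Denote the multipliers by $\bar\lambda_i$ and put

$$a_i=\nabla g_i(0),\quad \bar\mu=\sum_i\bar\lambda_i,\quad J=\{i\mid\bar\lambda_i>0\},\quad K=I\setminus J,\quad H=D^2f(0)-\sum_i\bar\lambda_iD^2g_i(0).$$

Let $\bar d_J$ be the vector which Lemma 2.3 assigns to $\bar\lambda_J$. Let $\bar E_j$, $j\in J$, be the cells of $\psi(z)=\min_{j\in J}(\bar d_j-a_j^\top z)$, and define

$$\bar d_i=\max_{\|z\|\le1}\big(\psi(z)+a_i^\top z\big),\quad i\in K,\qquad b=\bar\mu\sum_{j\in J}D^2g_j(0)\int_{\bar E_j}\eta(z)\,z\,dz .$$

The maximized function is nonconstant and has $\eta$-mean zero, so $\bar d_i>0$ for $i\in K$. Consider

$$Q:\qquad\min_\xi\ \phi(\xi)=\tfrac12\xi^\top H\xi+b^\top\xi\quad\text{subject to}\quad a_j^\top\xi=\bar d_j,\ j\in J,\quad a_i^\top\xi\ge\bar d_i,\ i\in K.$$

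**Assumption 3.4** *The matrix $H$ is nonsingular on $T_S$ whenever $J\subset S\subset I$, and all KKT points of $Q$ satisfy strict complementarity.*

**Theorem 3.5** *In the setting just described the following holds.*

*(a) Under Assumption 3.4 there is a neighborhood $U$ of the origin such that, for small $\varepsilon>0$, the KKT points $x^\varepsilon\in U$ of $P^\varepsilon$ correspond bijectively to the KKT points $\xi^*$ of $Q$, with $x^\varepsilon=\varepsilon\xi^*+o(\varepsilon)$. Each $x^\varepsilon$ is nondegenerate and has the Morse index of $\xi^*$. There are at most $2^{|K|}$ such points.*

*(b) For fixed constraints and fixed $\nabla f(0)$, Assumption 3.4 holds for all matrices $D^2f(0)$ outside a proper algebraic set.*

Theorem 3.1 and Corollary 3.3 are proved in Sects. 3.2–3.4, Theorem 3.2 in Sect. 3.5, and Theorem 3.5 in Sects. 3.6–3.8.

### 3.2 A polytope with exponentially many oscillations

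A *well* of a continuous function $F$ is a compact convex set $\Omega$ with $\min_\Omega F<\min_{\partial\Omega}F$. Its interior contains a local minimizer. It remains a well under perturbations of $F$ which are uniformly small on $\Omega$. We write $y_+=\max\{y,0\}$.

**Lemma 3.6** *Let $m\ge1$ and $N\ge3$ be integers. There are a full-dimensional polytope $D\subset\mathbb R^{2m+4}$ with at most $(N+2)m+12$ facets and affine functions $X_1,X_2$ such that*

$$\theta(t)=\mathbb E(X_1-t)_+^2+\mathbb E(t-X_2)_+^2-t^2$$

*has at least $N^m/2$ disjoint wells. Here $\mathbb E$ denotes the mean over $D$.*

*Proof* We take for $D$ a product of $m+2$ polygons. The components of a uniform point of $D$ are then independent.

The first $m$ factors are copies of the convex $N$-gon with vertices $(j,\,j(N-1-j))$, $0\le j<N$. Denote their abscissae by $U_0,\dots,U_{m-1}$. The density of $U_l$ is piecewise linear, and its second derivative consists of nonzero point masses at $0,\dots,N-1$. Let $\rho$ be the density of $U=\sum_lN^lU_l$. Since expansions in base $N$ are unique, convolution yields

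$$\rho^{(2m)}=\sum_{j=0}^{N^m-1}b_j\delta_j\qquad\text{with all } b_j\ne0.\tag{3.1}$$

Next let $\beta$ be the density of a sum of $2m+5$ independent uniform variables on $[0,1/(4m+10)]$. It is positive on $(0,\frac12)$ and zero elsewhere. Its derivative $\beta^{(2m+3)}$ is continuous and piecewise linear, has integral zero, and has $2m+4$ kinks in $(0,\frac12)$. Separating concave from convex kinks and adding a common constant, we write

$$\beta^{(2m+3)}=\sigma_1-\sigma_2\quad\text{on }[0,\tfrac12].$$

Here $\sigma_1,\sigma_2$ are positive, concave and piecewise linear, with $2m+4$ kinks in total. The regions between their graphs and the axis are convex polygons of equal area $\alpha$, with $2m+12$ edges in total. These are the last two factors of $D$. Denote their abscissae by $Y_1,Y_2$ and put $X_i=Y_i+U$.

By (3.1), the densities of $X_1$ and $X_2$ differ by

$$\alpha^{-1}\beta^{(2m+3)}*\rho=\alpha^{-1}\sum_jb_j\,\beta'''(\cdot-j).$$

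Three integrations by parts give

$$\mathbb E(X_1-t)_+^2-\mathbb E(X_2-t)_+^2=-\frac2\alpha\sum_jb_j\,\beta(t-j).\tag{3.2}$$

The summands have the disjoint supports $[j,j+\frac12]$. After interchanging $X_1$ and $X_2$ if necessary, at least half of them enter with a negative coefficient, and their supports are wells.

Finally subtract a common constant from $X_1$ and $X_2$ so that $\mathbb EX_2=0$. This translates the wells. Now

$$\mathbb E(t-X_2)_+^2=t^2+\mathbb EX_2^2-\mathbb E(X_2-t)_+^2,$$

so $\theta$ differs from the left side of (3.2) by a constant. □

### 3.3 Sharing the polytope among many variables

Products of wells of $\theta$ are wells of $\sum_{i=1}^q\theta(t_i)$. A separate copy of $D$ for each $t_i$ would require too many constraints. The following lemma uses a single copy.

**Lemma 3.7** *Let $q\ge2$ and $r=2m+6$. There exist a maximum $\Psi(\tau,t,w)$ of at most $(N+2)m+4q+13$ linear forms on $\mathbb R\times\mathbb R^q\times\mathbb R^r$, the gauge $\gamma$ of a polytope in $\mathbb R^r$ with the origin in its interior, and constants $c,C,\kappa>0$ such that:*

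*(a) $\Psi(\tau,t,0)\ge\max\{0,\ \|t\|_\infty-C|\tau|\}$.*

*(b) The function $\chi(t,w)=\Psi(1,t,w)-\kappa(\gamma(w)-1)_+$ vanishes for $\|w\|\ge C(1+\|t\|)$.*

*(c) With $F(t)=\int_{\mathbb R^r}\chi(t,w)\,dw$, the function $F(t)-c\|t\|^2$ has at least $(N^m/2)^q$ disjoint wells.*

*Proof* Let $V$ be a regular $2q$-gon with edges of length one. Let $v_j$ be the affine function which, on $V$, measures the distance from the line through the $j$th edge. We regard $X_1,X_2$ and the $v_j$ as affine functions of $w\in\mathbb R^{2m+4}\times\mathbb R^2$, and we place the origin in the interior of $D\times V$. For $L>0$ put

$$u(t,w)=\max_{1\le i\le q}\max\{0,\ X_1-t_i-Lv_{2i-1},\ t_i-X_2-Lv_{2i}\}.$$

Fix a point of $D$ and let $t$ be bounded. On $V$, the entry containing $v_j$ is positive only in a strip of width $O(1/L)$ along the $j$th edge. Up to sets of area $O(1/L^2)$ at the vertices, these strips are disjoint rectangles of length one. Moreover $u$ is bounded on $D\times V$ independently of $L$, and $\int_0^\infty(y-Lv)_+\,dv=y_+^2/(2L)$. Hence

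$$\frac{2L}{\operatorname{vol}D}\int_{D\times V}u(t,w)\,dw=\|t\|^2+\sum_{i=1}^q\theta(t_i)+O(1/L),$$

locally uniformly in $t$. Fix a large $L$ and put $c=\operatorname{vol}D/(2L)$. Then $\int_{D\times V}u\,dw-c\|t\|^2$ has the required wells.

Let $\gamma$ be the gauge of $D\times V$. It is a maximum of at most $(N+2)m+12+2q$ linear forms. Put

$$\Psi(1,t,w)=\max\{u(t,w),\ \kappa(\gamma(w)-1)\},$$

and define $\Psi(\tau,t,w)$ by multiplying the constant term of each affine entry by $\tau$. As $u$ has $2q+1$ distinct entries, the number of forms is as claimed, and these entries give (a).

Since $u\ge0$, we have $\chi=(u-\kappa(\gamma-1)_+)_+$. This implies (b) for large $\kappa$. As $\kappa\to\infty$, the function $\chi$ decreases to $u$ on $D\times V$ and to zero outside. By dominated convergence and Dini's theorem, $F$ tends to $\int_{D\times V}u\,dw$ locally uniformly. Thus (c) holds for large $\kappa$. □

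### 3.4 The corner problem

*Proof of Theorem 3.1* For linear $g_i$ we have $G^\varepsilon(\varepsilon x)=\varepsilon G^1(x)$, and $f$ is homogeneous. It therefore suffices to treat $\varepsilon=1$. Choose

$$m=\Big\lfloor\frac{n-13}{12}\Big\rfloor,\qquad q=\Big\lfloor\frac{n-13}{8}\Big\rfloor,\qquad N=\Big\lfloor\frac{4p}n\Big\rfloor .$$

Then $m\ge1$, $q\ge2$, $N\ge4$, $6m+4q+13\le n$ and $(N-4)m\le p-n$. So $\Psi$ has at most $p$ entries and at most $n$ variables. The number of wells in Lemma 3.7 is at least

$$N^{(m-1/2)q}\ge N^{(n-30)^2/96}.$$

We shall obtain a minimizer from each of them.

*Step 1: coordinates and constraints.* Write $\xi=(\tau,t,y)\in\mathbb R\times\mathbb R^q\times\mathbb R^{n-q-1}$, and let $w$ consist of the first $r$ entries of $y$. We specify the data in the coordinates

$$\xi=\Lambda x,\qquad \Lambda=\operatorname{diag}(\delta' I_{q+1},\ \delta^{-1}I_{n-q-1}).$$

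Conditions (C1)–(C3) are invariant under linear changes of coordinates. If $Z$ is a random vector with density $\eta$, then

$$G^1(\xi)=\mathbb E\,G(\xi-\Lambda Z).$$

This expression also makes sense for $\delta'=0$, and we use that value until Step 3.

Let $W$ be the $w$-component of $-Z$. Its density $\rho_W$ is continuous and positive at the origin. Put

$$G(\xi)=s\tau-\Psi(\tau,t,w),\qquad s=\kappa\,\mathbb E\big(\gamma(W)/\delta-1\big)_+ .$$

Then $G$ is a minimum of linear forms, which we take as the $g_i$. As $\delta\to0$ we have $\delta s\to\kappa\,\mathbb E\gamma(W)>0$.

The coefficient of $\tau$ in each $g_i$ is $s+O(1)$, and so are all difference quotients of $G^1$ with respect to $\tau$. For small $\delta$ they are positive, and the feasible set of $P^1$ has the form

$$\{\tau\ge h(t,y)\}$$

with a continuous function $h$. The choice of $s$ and Lemma 3.7(b) give

$$G^1(1,t,0)=-\mathbb E\,\chi(t,W/\delta)=-\delta^r\int\chi(t,w)\rho_W(\delta w)\,dw=-\delta^r\rho_W(0)\big(F(t)+o(1)\big).$$

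With $e=\delta^r\rho_W(0)/s$ it follows that

$$h(t,0)=1+e\big(F(t)+o(1)\big)\qquad(\delta\to0),\tag{3.3}$$

locally uniformly in $t$.

*Step 2: the objective.* For $R\ge0$ put

$$f(\xi)=\tau^2-2ec\|t\|^2+R\|y\|^2,\qquad \tilde f(t,y)=f(h(t,y),t,y).$$

By (3.3), $(\tilde f(t,0)-1)/(2e)$ tends to $F(t)-c\|t\|^2$ locally uniformly. For small $\delta$, each well $\Omega$ from Lemma 3.7 is thus a well of $\tilde f(\cdot,0)$, and $h(\cdot,0)>0$ on $\Omega$.

On $M\cap\{y=0\}$, Lemma 3.7(a) gives $\tau\ge0$ and $\|t\|_\infty\le(s+C)\tau$. Hence

$$f\ge\tau^2\big(1-2ecq(s+C)^2\big)=\tau^2\big(1-O(\delta^{r-1})\big)$$

on this set. We fix a small $\delta$, so that $f$ is also positive at all nonzero points of $M\cap\{y=0\}$. The intersection of $M$ with the unit sphere is compact, so (C2) holds for all large $R$.

Choose $\varrho>0$ so small that, for each of our wells $\Omega$, we have $h>0$ on $\Omega'=\Omega\times\{\|y\|\le\varrho\}$ and

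$$\tilde f(t,y)>\min_\Omega\tilde f(\cdot,0)\qquad\text{for } t\in\partial\Omega,\ \|y\|\le\varrho,$$

already when $R=0$. For large $R$ this inequality also holds for $t\in\Omega$ and $\|y\|=\varrho$. Fix such an $R$ which also gives (C2). The sets $\Omega'$ are then disjoint wells of $\tilde f$, and $\partial_\tau f>0$ on the graph of $h$ over them.

*Step 3: general position.* Locally uniformly, $h$ depends continuously on $\delta'$ and on the coefficients of the $g_i$. The properties just obtained therefore survive small changes of $\delta'$, of the $g_i$ and of $f$. For (C2) this again follows by compactness. We repeat constraints until there are $p$ of them, choose a small $\delta'>0$, and perturb the $g_i$ into general position. Then (C1) holds, with $d$ the $\tau$-direction, and $h$ is $C^2$.

Write $f=\frac12\xi^\top A\xi$. For $\xi\ne0$, the vector $A\xi$ takes all values as $A$ runs through the symmetric matrices. So $(A,t,y)\mapsto\nabla\tilde f(t,y)$ is a $C^1$ submersion wherever $h>0$. By parametric transversality [8], for almost every $A$ all critical points of $\tilde f$ in $\{h>0\}$ are nondegenerate. Class $C^1$ suffices here, since there are as many equations as variables $(t,y)$. Almost every $A$ also satisfies (C3), and we perturb $f$ accordingly.

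Each well now contains a local minimizer of $\tilde f$ with positive definite Hessian. The corresponding point on the graph of $h$ is a KKT point of $P^1$ with multiplier $\partial_\tau f/\partial_\tau G^1>0$. It is therefore a nondegenerate local minimizer. □

*Proof of Corollary 3.3* Take the problem of Theorem 3.1 with $p=n$ and put $g=\sum_ig_i$. Add the constraint $R'-g\ge0$. For large $R'$ and $\varepsilon\le\varepsilon_1$, this does not change $G^\varepsilon$ near the minimizers.

Replace $f$ by $f+\alpha g$ with $\alpha>0$. After rescaling to radius one, this adds $(\alpha/\varepsilon)g$ to $f$. For small $\alpha$, the nondegenerate minimizers thus persist for all $\varepsilon\in[\varepsilon_0,\varepsilon_1]$. Multiplying the KKT equation of the new unsmoothed problem by $x$ gives $2f(x)+\alpha g(x)\le0$, whence $x=0$. There all $n$ active multipliers equal $\alpha$. □

### 3.5 The upper bound for the spline kernel

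*Proof of Theorem 3.2* Put $\omega=4p/n\ge4$ and delete repeated constraints. The support of $\eta$ consists of $4^n$ unit cubes $C$, on each of which $\eta$ is a polynomial of degree at most $3n$. So $G^\varepsilon(x)$ is the sum of the integrals of $\eta(z)g_i(x-\varepsilon z)$ over the polytopes

$$\{z\in C\mid g_i(x-\varepsilon z)\le g_j(x-\varepsilon z)\ \text{for all } j\}.$$

Each polytope is given by at most $p+2n\le3p$ inequalities with fixed normals and with right sides affine in $x$. Any $n$ of them with independent normals determine a point which is affine in $x$. The slack of any further inequality at that point is affine in $x$ as well. The total number of these slack functions is at most

$$p\,4^n\binom{3p}{n}\,3p\le\omega^{6n}.$$

Here we used $p\le\omega^n$ and $\binom{3p}n\le\omega^{2n}$. The zero sets of the nonconstant slack functions cut $\mathbb R^n$ into at most $(\omega^{6n}+1)^n\le\omega^{7n^2}$ open chambers.

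On a chamber, the incidences between vertices and inequalities are constant for every polytope. Each full-dimensional polytope thus has a barycentric subdivision of fixed type, whose vertices are affine in $x$ and whose simplices keep their orientation. Transforming the integrals to the standard simplex shows that $G^\varepsilon$ is a polynomial of degree at most $4n+1$ on the chamber.

As $G^\varepsilon$ is $C^2$, it agrees with this polynomial to second order on the closed chamber. A nondegenerate KKT point in the closed chamber with active constraint is therefore a nonsingular solution of the polynomial system $\nabla f=\mu\nabla G^\varepsilon$, $G^\varepsilon=0$. By Bézout's theorem there are at most $(4n+1)^{n+1}\le25^{n^2}$ of them. At most one nondegenerate KKT point has an inactive constraint. The total is at most $\omega^{7n^2}25^{n^2}+1\le\omega^{10n^2}$. □

### 3.6 The limit of the rescaled KKT system

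From now on we work in the setting of Theorem 3.5(a). In this and the next subsection we consider a sequence $\varepsilon\to0$ and KKT points $x=\varepsilon\xi\to0$ of $P^\varepsilon$ with multipliers $\mu$. We suppress the sequence index. Since $\nabla f(0)\ne0$, eventually $\mu>0$ and $G^\varepsilon(x)=0$. Put $\lambda_i=\mu\,\eta(E_i)$.

**Lemma 3.8** *The sequence $\xi$ is bounded. If $\xi\to\xi^*$, then $\xi^*$ is a KKT point of $Q$ with multipliers $\nu_i=\lim(\lambda_i-\bar\lambda_i)/\varepsilon$, and eventually $E_i=\emptyset$ for all $i$ which are inactive at $\xi^*$.*

*Proof* By (2.1) we have $\nabla f(x)=\sum_i\lambda_i(a_i+o(1))$. So LICQ gives $\lambda\to\bar\lambda$ and $\mu\to\bar\mu$. Taylor expansion of the KKT equation then yields

$$\sum_i\frac{\lambda_i-\bar\lambda_i}{\varepsilon}\,a_i=H\xi+\mu\sum_iD^2g_i(0)\int_{E_i}\eta(z)\,z\,dz+o(1+\|\xi\|).\tag{3.4}$$

Put $d_i=g_i(x)/\varepsilon=a_i^\top\xi+o(\|\xi\|)$. Uniformly on $\overline B$,

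$$g_i(x-\varepsilon z)/\varepsilon=d_i-a_i^\top z+o(1).$$

Since $G^\varepsilon(x)=0$, the number $\min_id_i$ stays bounded. Consequently, if $|d_i|\to\infty$, then eventually $E_i=\emptyset$ and $\lambda_i=0=\bar\lambda_i$.

Suppose that $\|\xi\|\to\infty$ and $\xi/\|\xi\|\to u$ along a subsequence. Let $S=\{i\mid a_i^\top u=0\}$. For $i\notin S$ we have $|d_i|\to\infty$. Thus $J\subset S$, and the left side of (3.4) eventually lies in $T_S^\perp$. Division by $\|\xi\|$ gives $Hu\in T_S^\perp$ with $0\ne u\in T_S$, contrary to Assumption 3.4.

Now let $\xi\to\xi^*$ and put $d_i^*=a_i^\top\xi^*$. The indicator functions of the cells converge almost everywhere to those of the cells of $\min_i(d_i^*-a_i^\top z)$. Hence $\Gamma_I(d^*)=0$ and $\nabla\Gamma_I(d^*)=\bar\lambda/\bar\mu$. The limit cells with index in $K$ have mass zero, so on $\overline B$ the minimum over $I$ equals the minimum over $J$. Lemma 2.3 gives $d_J^*=\bar d_J$, and the definition of $\bar d_i$ gives $d_i^*\ge\bar d_i$ for $i\in K$. If this inequality is strict, then $E_i$ is eventually empty.

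The right side of (3.4) tends to $H\xi^*+b$. By LICQ the limits $\nu_i$ exist. For $i\in K$ they are nonnegative, and they vanish if $d_i^*>\bar d_i$. □

### 3.7 The Morse index

**Lemma 3.9** *If $\xi\to\xi^*$, then eventually $x$ is nondegenerate and has the Morse index of $\xi^*$.*

*Proof* Let $S\supset J$ be the active set at $\xi^*$. Only cells with index in $S$ occur. By Lemma 3.8 and strict complementarity in $Q$, the quotients $\eta(E_i)/\varepsilon$, $i\in S$, are bounded away from zero.

The numbers $c_{ij}=\int_{E_i\cap E_j}\eta\,d\sigma$, $i\ne j$, are bounded. It suffices to consider subsequences along which every $c_{ij}/\varepsilon$ has a limit in $[0,\infty]$. Join $i,j\in S$ by an edge if this limit is infinite. We claim that the resulting graph is connected.

Split $S$ into nonempty sets $S'$ and $S''$, where $S''$ meets $J$. Put

$$E=\bigcup_{i\in S'}E_i,\qquad c=\sum_{i\in S',\,j\in S''}c_{ij}=\int_{B\cap\partial E}\eta\,d\sigma .$$

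If $S'$ also meets $J$, then both $E$ and its complement have mass bounded away from zero. The same is true of their volumes within a fixed, slightly smaller ball. On that ball $\eta$ has a positive lower bound, and the relative isoperimetric inequality [6] bounds $c$ away from zero.

Otherwise $S'\subset K$. For $i\in K$, LICQ provides a direction along which $\psi$ is constant and $a_i^\top z$ increases. Thus $\bar d_i-a_i^\top z>\psi(z)$ on the open ball $B$, and $E$ eventually avoids any given compact subset of $B$. The divergence theorem gives

$$c\ \ge\ -\int_E\operatorname{div}(\eta(z)z)\,dz=\int_E\Big(\frac{2\|z\|^2}{(1-\|z\|^2)^2}-n\Big)\eta(z)\,dz,$$

so that $c/\eta(E)\to\infty$. In both cases $c/\varepsilon\to\infty$, which proves the claim.

By (2.2), the Hessian of the Lagrangian of $P^\varepsilon$ is

$$A=H+o(1)+\Theta,\qquad \Theta=\frac\mu\varepsilon\sum_{i<j}\int_{E_i\cap E_j}\eta\,\frac{\Delta_{ij}\Delta_{ij}^\top}{\|\Delta_{ij}\|}\,d\sigma,\qquad\Delta_{ij}=a_i-a_j+O(\varepsilon).$$

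We identify $\nabla f(0)^\perp$ with the tangent space $\nabla f(x)^\perp$ by a linear map of the form $\mathrm{id}+O(\varepsilon)$. This affects only the error terms. Write $\nabla f(0)^\perp=T_S\oplus Y$.

On $T_S$ we have $\Theta=O(\varepsilon)$. For a unit vector $v\in Y$, the numbers $a_i^\top v$, $i\in S$, are not all equal, since otherwise $\sum_i\bar\lambda_ia_i^\top v=0$ would force $v\in T_S$. By connectedness and compactness, the maximum of $|(a_i-a_j)^\top v|$ over the edges has a positive lower bound independent of $v$. So the least eigenvalue of $\Theta$ on $Y$, and hence that of $A$ on $Y$, tends to infinity.

Since $\Theta$ is positive semidefinite, $(u^\top\Theta v)^2\le(u^\top\Theta u)(v^\top\Theta v)$. It follows that $(u^\top Av)^2/(v^\top Av)\to0$, uniformly for unit vectors $u\in T_S$ and $v\in Y$. The Schur complement of the positive definite $Y$-block therefore tends to the nonsingular matrix $H|_{T_S}$. This proves the assertion. □

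### 3.8 Existence, uniqueness and genericity

*Proof of Theorem 3.5* By Assumption 3.4, $Q$ has at most one KKT point for each active set, hence at most $2^{|K|}$ in total. Lemmas 3.8 and 3.9 reduce part (a) to the following statement. For each KKT point $\xi^*$ of $Q$ and each small $\varrho>0$, the ball $\varepsilon\overline{B(\xi^*,\varrho)}$ contains exactly one KKT point of $P^\varepsilon$ when $\varepsilon$ is small.

Let $S$ and $\nu$ be the active set and the multipliers at $\xi^*$, and let $\Pi$ be the orthogonal projection onto $T_S$. Put

$$\phi_0(\xi)=\sum_{i\in S}\nu_ia_i^\top\xi+\tfrac12(\xi-\xi^*)^\top\Pi H\Pi(\xi-\xi^*).$$

For $s\in[0,1]$ let $P_s^\varepsilon$ be the mollified problem with the data

$$sf(x)+(1-s)\big(\nabla f(0)^\top x+\varepsilon^2\phi_0(x/\varepsilon)\big),\qquad sg_i(x)+(1-s)a_i^\top x .$$

Let $Q_s$ be $Q$ with the objective $\phi_s=s\phi+(1-s)\phi_0$. The gradient of $\phi_s$ at $\xi^*$ and its Hessian on $T_S$ do not depend on $s$. So $\xi^*$ is a nondegenerate KKT point of every $Q_s$. For small $\varrho$ it is the only KKT point in $\overline{B(\xi^*,\varrho)}$, for all $s$.

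For $\xi$ in this ball, the proofs of Lemmas 3.8 and 3.9 apply to sequences along which $s$ also varies and converges. The only change is that the right side of (3.4) tends to the gradient of $\phi_s$, and $H$ is replaced by $D^2\phi_s$. Hence, for small $\varepsilon$ and all $s$, the KKT points of $P_s^\varepsilon$ in the rescaled ball are nondegenerate, lie in its interior, and have multipliers close to $\bar\mu$. By compactness and the implicit function theorem, their number does not depend on $s$.

Let $s=0$ and $d=(a_i^\top\xi)_{i\in S}$. For small $\varrho$, constraints outside $S$ have empty cells, and the KKT system reads

$$\Pi\xi=\Pi\xi^*,\qquad \mu\nabla\Gamma_S(d)=\bar\lambda_S+\varepsilon\nu_S,\qquad\Gamma_S(d)=0 .$$

For small $\varepsilon$ the vector $\bar\lambda_S+\varepsilon\nu_S$ is positive. By Lemma 2.3 the system has exactly one solution $\xi\in\mathbb R^n$. All its cells have positive mass, so $d$ stays bounded as $\varepsilon\to0$. As in Lemma 3.8, every limit satisfies $d_J=\bar d_J$ and $d_i\ge\bar d_i$ for $i\in S\setminus J$. Equality holds because the cells are nonempty. Thus $\xi\to\xi^*$, and the solution lies in the ball. This proves (a).

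For (b), note that $b$ and $\bar d$ do not depend on $D^2f(0)$. The first condition of Assumption 3.4 excludes a proper algebraic set of matrices $H$. Outside this set, $\phi$ has a unique critical point $\xi_S(H)$ on $\{a_j^\top\xi=\bar d_j,\ j\in S\}$ for each $S\supset J$, and $\xi_S$ is rational in $H$. A failure of strict complementarity implies

$$a_i^\top\xi_S(H)=\bar d_i\tag{3.5}$$

for some $S\supset J$ and some $i\notin S$.

Let $H_0$ be the sum of $\sum_{j\in I}a_ja_j^\top$ and the orthogonal projection onto $T_I$. As $t\to\infty$, the point $\xi_S(tH_0)$ tends to the minimizer of $\xi^\top H_0\xi$ on the same affine space. There $a_i^\top\xi=0<\bar d_i$. Hence (3.5) does not hold identically in $H$, which proves (b). □

**Remark 3.10** The bound $2^{|K|}$ is attained. Take $p=n$ linear constraints and $|J|\ge2$. Then $b=0$, and $\bar d_J\ne0$ because $\Gamma_J(0)<0$. Choose a linear form $l$ with $l(\bar d_J)=1$. In the coordinates $d_i=a_i^\top\xi$, choose $H$ so that

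$$\phi=-\sum_{i\in K}\big(d_i-2\bar d_i\,l(d_J)\big)^2.$$

Assumption 3.4 holds, and the KKT points of $Q$ are given by the independent choices $d_i\in\{\bar d_i,2\bar d_i\}$, $i\in K$.
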